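# Convex variational data association is statistically inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data association over several scans can be posed as the minimisation of a convex free energy, and in simulation the resulting beliefs seldom rule out the true target location. This paper asks whether the beliefs converge to that location as scans accumulate, and shows that they do not. For two static targets in Gaussian noise of standard deviation $\sigma$, the targets are merged if and only if they are at most $\sqrt2\,\sigma$ apart. At every positive separation, the belief density at the true locations decays exponentially. Other fractional weights also fail, apart from one exactly solvable case. The obstruction is general. If a routine for marginal association probabilities is inexact on even one input, there is a sensor for which trackers built on it converge to the wrong state. Moreover, no convex free energy whose entropy is additive over scans is consistent for all sensors. One convex constraint that couples the scans restores consistency.

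## I. Introduction

A tracker that does not know which target produced which measurement must average over the possible correspondences. Joint probabilistic data association (JPDA) [1] does this through marginal association probabilities, which are expensive to compute. Belief propagation (BP) approximates them quickly [2], by minimising a Bethe free energy that is convex for a single scan [3].

Multiple scan BP (MSBP) [4], [5] loses this convexity. Williams and Lau [5] recovered it by giving each scan a fractional weight $\gamma_s$, in the sense of [6], with $\sum_s\gamma_s\le1$. In experiments with twelve sensors, MSBP often placed the true location far into the tails of its beliefs, whereas the convex beliefs were conservative.

These approximations are usually judged on a fixed data set. However, a small error in each scan may accumulate while the beliefs become narrower. We therefore ask whether the beliefs concentrate on the truth when the same targets are observed indefinitely under a correctly specified model.

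For the exact multiple target likelihood, consistency was proved under identifiability and regularity assumptions in [7]. Hard assignment is known to be asymptotically biased [8]. Track coalescence and repulsion are studied in [9], [10], and the simulations in [10] show reduced coalescence and no repulsion for BP filters. Bethe approximations and their convexifications can also fail to learn the parameters of fully observed Markov random fields [11], [12]. To our knowledge, the limit of the multiple scan beliefs has not been determined, nor has it been asked which association approximations can be consistent.

The closest results to our Gaussian calculation concern optimal transport. With $\gamma_s=0$ and uniform priors, the Gaussian problem below is a doubly regularised entropic barycentre [13] of the scans. Entropic barycentres can collapse to a point under strong regularisation [14]. Here the regularisation has exactly the value at which entropic transport performs maximum likelihood deconvolution [15], and the bias arises because each scan contains few points.

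### A. Contributions

We first find the limit of the convex beliefs for two Gaussian targets, and for tight clusters of any size (Theorem 1). We then show that no choice of a common fractional weight is consistent for three or more targets, except possibly at isolated noise levels (Theorem 2).

The main results include missed detections and false alarms. Among association routines, only the exact one is consistent for all sensors (Theorem 3). Among free energies that treat the scans separately, none is both convex and consistent for all sensors (Theorem 4). Finally, Theorem 5 gives a convex repair.

## II. Background and Model

### A. Multiple scan data association

There are $n\ge2$ static targets, with true states $\theta=(\theta^1,\dots,\theta^n)$ and independent priors $\pi^i$. Given $\theta$, the scans $Z_s=(z_s^1,\dots,z_s^{m_s})$, $s=1,\dots,S$, are independent and identically distributed, and each is listed in random order.

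A target in state $x$ is detected with probability $P^{\rm d}(x)$, and then yields a measurement with density $p(z|x)$. False alarms are Poisson with intensity $\lambda(z)$ and total rate $\Lambda$. Define the factors

$$\psi_s(x,0)=1-P^{\rm d}(x),\qquad \psi_s(x,j)=\frac{P^{\rm d}(x)\,p(z_s^j|x)}{\lambda(z_s^j)}.$$

The probability of a scan $Z$ given states $\mathbf x=(x^1,\dots,x^n)$ is

$$\frac{e^{-\Lambda}}{m!}\prod_{j=1}^m\lambda(z^j)\;\mathcal L_{\mathbf x}(Z),\qquad \mathcal L_{\mathbf x}(Z)=\sum_{a}\prod_{i=1}^n\psi(x^i,a^i).\tag{1}$$

The sum is over association events $a\in\{0,\dots,m\}^n$ whose non-zero entries are distinct. We use two classes of models.

1. In the *Gaussian model*, there are no missed detections or false alarms, and $p(\cdot|x)=\mathcal N(x,\sigma^2I)$ on $\mathbb R^d$. The priors have continuous positive densities on a closed ball $\mathcal X$ that contains the $\theta^i$ in its interior. We place the origin so that $\sum_i\theta^i=0$. The value $a^i=0$ is removed and, up to irrelevant factors, $\psi_s(x,j)=\exp\{(\langle x,z_s^j\rangle-|x|^2/2)/\sigma^2\}$.

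2. In a *finite model*, each target has its own finite set of candidate states, all with positive prior. Measurements fall in finitely many cells, with $0<P^{\rm d}<1$, $p>0$ and $\lambda>0$. The model is *regular* if the vectors $p(\cdot|x)$, over all candidates of all targets, are linearly independent. The mean cell counts then identify $\theta$.

### B. Fractional free energy

The variables are state beliefs $q^i(x)$ and conditional association beliefs $r_s^i(j|x)$. The association marginals $q_s^{i,j}=\int r_s^i(j|x)\,q^i(\mathrm dx)$ must satisfy

$$q_s^{0,j}\triangleq1-\sum_{i=1}^n q_s^{i,j}\ge0,\qquad j\ge1,$$

with equality in the Gaussian model. Writing $D$ for relative entropy, the free energy of [5] is

$$F_S=\sum_iD(q^i\|\pi^i)-\sum_s\Big\{\sum_i\big[H(a_s^i|x^i)+\mathbb E\log\psi_s(x^i,a_s^i)\big]+G_s\Big\},\tag{2}$$

$$G_s=\gamma_s\sum_{i,j\ge1}(1-q_s^{i,j})\log(1-q_s^{i,j})-\beta_s\sum_{j\ge1}q_s^{0,j}\log q_s^{0,j}.$$

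The weights $\gamma_s,\beta_s\in[0,1]$ may depend on $S$. MSBP has $\gamma_s=\beta_s=1$, and $F_S$ is convex if $\sum_s\gamma_s\le1$. Since $0\le-(1-t)\log(1-t)\le t$, each of the two sums in $G_s$ has magnitude at most $n$. The *beliefs* are the $q^i$ at a global minimiser.

### C. Consistency and coverage

**Definition 1.** Let $\varepsilon_S$ be the Wasserstein-1 distance between $\sum_iq^i$ and $\sum_i\delta_{\theta^i}$, using the discrete metric in a finite model. The beliefs are *consistent* if $\varepsilon_S\to0$ in probability. They are *strongly inconsistent* if $\liminf\varepsilon_S>0$ almost surely.

In the Gaussian model, this definition does not penalise exchanges of target identity.

As in [5], coverage is measured by the high probability density (HPD) value

$$\operatorname{HPD}(q,x^*)=\int_{q(x)\ge q(x^*)}q(x)\,\mathrm dx.$$

A value near one means that the belief has all but excluded $x^*$.

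## III. Beliefs after many scans

### A. Resolution limit of the convex energy

For the Gaussian model, define

$$f(x)=\mathbb E_\theta\log\frac1n\sum_{j=1}^n\psi_1(x,j),\qquad \Delta=\max_{i,k}|\theta^i-\theta^k|.$$

**Theorem 1.** *Consider the Gaussian model with $\sum_s\gamma_s\le1$. Suppose that $\Delta\le2\sigma/\sqrt n$ or that $n=2$. Then, almost surely, for each $i$,*

$$\frac1S\log q^i(x)\to f(x)-\max f\quad\text{uniformly on }\mathcal X.\tag{3}$$

1. *If $\Delta\le2\sigma/\sqrt n$, the only maximiser of $f$ is the centroid $0$.*
2. *If $n=2$ and $\Delta>\sqrt2\,\sigma$, the maximisers are $\rho\theta^1$ and $\rho\theta^2$, for some $\rho\in(0,1)$.*

*In both cases, for every $\theta^i\neq0$, the density $q^i(\theta^i)$ tends to zero exponentially and $\operatorname{HPD}(q^i,\theta^i)\to1$.*

The proof is in Appendix A. If two targets are drawn from the prior, the exact posterior is calibrated for every $S$. By contrast, the coverage of the convex beliefs tends to zero at every nominal level below one.

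The effect is slow, which may explain why it does not appear in short windows. For $n=2$ and $\Delta=\sqrt2\,\sigma$, the bound $\log\cosh y\ge y^2/2-y^4/12$ gives a decay rate of at most $5/96$ per scan.

### B. Other fractional weights

Convexity forces the average weight to zero. The next theorem shows that giving up convexity and tuning the weight does not remove the bias.

**Theorem 2.** *Consider the Gaussian model with $\Delta>0$. Suppose that $S^{-1}\sum_s|\gamma_s-\gamma|\to0$, where $\gamma\in[0,1]$ and $(n,\gamma)\ne(2,\frac12)$. Then the beliefs are strongly inconsistent for all $\sigma$ outside a set with no accumulation point in $(0,\infty)$.*

The proof, in Appendix B, also gives the direction of the bias when $\sigma$ is large. Contracting the true configuration lowers the limiting energy if $\gamma\le1-1/n$, and expanding it does so if $\gamma>1-1/n$. Thus the converged MSBP energy favours repulsion in this setting. The excluded pair is the case in which the fractional single scan entropy is exact.

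### C. Other association routines

We next allow an arbitrary single scan approximation.

**Definition 2.** An *association routine* $Q$ consists, for each $m$, of a continuous map from $U\in\mathbb R^{n\times m}$ to probability vectors $(Q^{i,j}(U))_{j=0}^m$, $i=1,\dots,n$, which commutes with reordering of the measurements. The exact routine $Q^*$ returns the marginals of the distribution on association events that is proportional to $\exp\sum_{i:a^i>0}U_{i,a^i}$.

Given distributions $\nu_s^i$ on the candidates, let $w_s^{i,j}=\sum_x\nu_s^i(x)\psi_s(x,j)$ and $(U_s)_{ij}=\log(w_s^{i,j}/w_s^{i,0})$. A tracker built on $Q$ reports

$$q^i(x)\propto\pi^i(x)\prod_{s=1}^S\sum_{j=0}^{m_s}Q^{i,j}(U_s)\frac{\psi_s(x,j)}{w_s^{i,j}}.\tag{4}$$

Taking $\nu_s^i$ to be the belief after scan $s-1$ gives JPDA with routine $Q$, retaining full marginals. Taking it to be the prior gives a parallel update. With the BP routine, taking it to be the message from $x^i$ to scan $s$ gives the fixed points of MSBP.

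**Theorem 3.** *Suppose that $Q$ differs from $Q^*$ at some matrix. Then there is a finite model, in which one target has two distinguishable candidates and all other targets are known, with the following property. Almost surely, the belief (4) in the true candidate tends to zero exponentially, uniformly over all choices of the $\nu_s^i$.*

*If $Q=Q^*$, then (4) is the exact posterior in every such model.*

The proof is in Appendix C. It rests on completeness of the cell counts as the false alarm intensity varies, a classical device from unbiased estimation [16].

### D. Other convexifications

One might still hope for a different convex entropy, possibly involving the state beliefs.

**Definition 3.** For finite models, write $b_s=[q^i(x)r_s^i(j|x)]$. A free energy, minimised under the constraints of Section II-B, is *scanwise* if

$$F_S=R_S-\sum_s\Big\{\sum_i\mathbb E\log\psi_s(x^i,a_s^i)+\mathcal H(b_s)\Big\},\tag{5}$$

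where the following conditions hold.

1. $R_S$ is continuous, and $|R_S|\le c_S\sum_s(1+m_s)$ for constants $c_S\to0$.
2. $\mathcal H$ is a continuous function of the array $b_s$ alone. It satisfies $|\mathcal H|\le C(1+m_s)$, with $C$ depending on the numbers of candidates.
3. If all $q^i$ are point masses, then $\mathcal H(b_s)=h([q_s^{i,j}])$. The function $h$ does not depend on the candidates, and is invariant under reordering of the measurements.

The free energy is *convex* if $F_S$ is convex for all $S$ and all data.

This class contains (2) whenever $S^{-1}\sum_s(|\gamma_s-\gamma|+|\beta_s-\beta|)\to0$ for some $\gamma,\beta$. It also permits any fixed reweighting of the entropy and mutual information terms within a scan that treats the measurements symmetrically.

Let $h^*([q^{i,j}])$ be the exact single scan entropy, i.e., the largest entropy of a distribution on association events with the given marginals.

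**Theorem 4.** *Fix $n\ge2$.*

1. *Every convex scanwise free energy is strongly inconsistent for some true state in some regular model.*
2. *Suppose that $\mathcal H(b)=h([q^{i,j}])-\sum_iI(x^i;a^i)$ with $h$ concave. Then the scanwise free energy is consistent for all true states in all regular models if and only if $h-h^*$ is constant for each $m$.*

The proof, in Appendix D, has two stages. First, consistency forces the energy to reproduce the exact log likelihood at point beliefs, in analogy with the uniqueness of the logarithmic scoring rule [17]. Second, convexity gives spread beliefs at least the score of their best coupling. A different coupling can be used in each scan, and this lets false beliefs outscore the truth.

The energy (2) has the form in part 2, and no weights make it exact. Let $H_2$ be the binary entropy. When two targets exchange two measurements with probability $t$, $h=2(1-\gamma)H_2(t)$. When they share one measurement with probabilities $t$ and $1-t$, $h=(2-\gamma)H_2(t)$. In both cases $h^*=H_2(t)$, so exactness would require both $\gamma=\frac12$ and $\gamma=1$.

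### E. Restoring consistency

Theorem 4 suggests coupling the scans. Let $\phi(z)$ be the indicator vector of cell $z$ in a finite model. In the Gaussian model, let it be the function $e^{\mathrm i\langle\cdot,z\rangle}$ in $L^2(\mathcal N(0,I))$. Put

$$M(x)=P^{\rm d}(x)\int\phi(z)p(z|x)\,\mathrm dz,\qquad \hat M=\frac1S\sum_{s,j}\phi(z_s^j)-\int\phi(z)\lambda(z)\,\mathrm dz.$$

For $\alpha\in(0,1)$, consider the convex constraint

$$\Big\|\hat M-\sum_i\int M\,\mathrm dq^i\Big\|^2\le\frac{n+\Lambda}{\alpha S}.\tag{6}$$

**Theorem 5.** *Consider the Gaussian model or a regular model.*

1. *If $\theta$ is drawn from the prior, the exact posterior marginals satisfy (6) with probability at least $1-\alpha$.*
2. *If $\alpha=S^{-1/2}$, then (6) is feasible with probability tending to one, and any beliefs satisfying it are consistent. In particular, this applies to the convex energy (2) minimised subject to (6).*
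3. *In a regular model, let $q$ minimise $\sum_iD(q^i\|\pi^i)$ subject to (6). For every $\theta$ and $S$, with probability at least $1-\alpha$,*

$$\sum_i\log\frac{q^i(\theta^i)}{\pi^i(\theta^i)}\ \ge\ \sum_iD(q^i\|\pi^i)\ \ge\ 0.$$

The proof is in Appendix E. Part 3 is a finite sample form of conservatism: the information gained about the truth is at least the information claimed. Its construction is maximum entropy with relaxed moment constraints, as in [18].

### F. Uses and limitations

The results concern static targets, or many identical sensors at one instant. The thresholds in Theorem 1 assume perfect detection and no false alarms. Theorems 3 and 4 allow both missed detections and false alarms, but they assert that a bad sensor exists, not that every sensor is bad. They do not cover routines or entropies that are redesigned for each sensor. We have not analysed the sequential factor modification of [5], and we make no efficiency claim for (6).

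## IV. Conclusion

The conservatism of convex multiple scan beliefs does not survive a growing number of scans. For two Gaussian targets, the beliefs eventually exclude the truth at every positive separation, and they merge the targets at separations up to $\sqrt2\,\sigma$. Within the Bethe-type family of Theorem 4, only the exact single scan entropy is consistent for all sensors, and no convex scanwise energy has this property. Convexity and consistency can be obtained together once the scans are coupled.

## Appendix A: Proof of the resolution limit

We rescale so that $\sigma=1$.

### A. Maximisers of $f$

Write the measurements as $\theta^j+\xi^j$, and let $\bar\xi$ be the average noise. Subtracting $\bar\xi$ from every measurement leaves $f$ unchanged, and $\xi^j-\bar\xi\sim\mathcal N(0,(1-1/n)I)$. For $x\ne0$, the strict Jensen inequality and Hoeffding's lemma give

$$f(x)<\log\Big(\frac1n\sum_je^{\langle x,\theta^j\rangle}\Big)-\frac{|x|^2}{2n}\le|x|^2\Big(\frac{\Delta^2}8-\frac1{2n}\Big).$$

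Since $f(0)=0$, this proves part 1 of Theorem 1.

For $n=2$, put $t=\Delta/2$. Then

$$f(x)=\mathbb E\log\cosh\langle x,V\rangle-|x|^2/2,\qquad V\sim\mathcal N(\theta^1,I/2).$$

As $\log\cosh$ is even and strictly convex, $f$ is strictly increasing in $|\langle x,\theta^1\rangle|$ for fixed $|x|$. Its maximisers are therefore $\pm a\theta^1/t$, where $a\ge0$ maximises

$$\varphi(a)=\mathbb E\log\cosh(aY)-a^2/2,\qquad Y\sim\mathcal N(t,\tfrac12).$$

The function $\varphi'(a)/a=\mathbb E[Y\tanh(aY)]/a-1$ decreases strictly from $t^2-\frac12$ to $-1$. If $\Delta>\sqrt2$, it has a unique positive root $a$.

The density $g$ of $Y$ satisfies $g(y)/g(-y)=e^{4ty}$, so

$$\mathbb E[Y\tanh(2tY)]=\int_0^\infty y\,[g(y)-g(-y)]\,\mathrm dy=t.$$

Hence $\mathbb E[Y\tanh(tY)]<t$, which gives $a<t$. This proves part 2, with $\rho=a/t$.

### B. Limit of the beliefs

Fix the association marginals. The terms of (2) for target $i$ are the relative entropy of $q^i(x)\prod_sr_s^i(a_s|x)$ with respect to the positive measure $\pi^i(x)\prod_s\psi_s(x,a_s)$. Minimise this over all joint laws with the given marginals of the $a_s$. After deleting values with zero marginal, there is a strictly positive feasible point, so Lagrange multipliers give

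$$q^i(x)\propto\pi^i(x)\prod_s\sum_jv_s^{i,j}\psi_s(x,j),\qquad r_s^i(j|x)\propto v_s^{i,j}\psi_s(x,j),\tag{7}$$

with $v_s^{i,j}\ge0$. The optimal value is lower semicontinuous in the marginals, which range over a compact set. Thus $F_S$ has a minimiser, and every minimiser has the form (7).

Define

$$f_s(x)=\log\frac1n\sum_j\psi_s(x,j),\qquad r_s^*(j|x)=\frac{\psi_s(x,j)}{\sum_l\psi_s(x,l)},$$

$$e^i(x)=\frac1S\sum_sD\big(r_s^i(\cdot|x)\,\|\,r_s^*(\cdot|x)\big).$$

The $f_s$ have integrable Lipschitz constants on $\mathcal X$, so $S^{-1}\sum_sf_s\to f$ uniformly, almost surely. For every probability vector $r$,

$$H(r)+\sum_jr_j\log\psi_s(x,j)=\log n+f_s(x)-D(r\|r_s^*(\cdot|x)).$$

Since $\sum_s|G_s|\le n$, we have, uniformly over feasible points,

$$\frac{F_S}S+n\log n=\sum_i\Big\{\frac{D(q^i\|\pi^i)}S+\int(e^i-f)\,\mathrm dq^i\Big\}+o(1).\tag{8}$$

Let $y^i=0$ in case 1 and $y^i=\rho\theta^i$ in case 2. In both cases $[r_s^*(j|y^i)]$ is doubly stochastic for every scan. We obtain a feasible point by taking $q^i$ uniform on a small ball about $y^i$, and $r_s^i(\cdot|x)=r_s^*(\cdot|y^i)$. Letting $S\to\infty$ and then shrinking the balls shows that the minimum of (8) has limit superior at most $-n\max f$.

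At the minimiser, therefore, $\int(e^i+\max f-f)\,\mathrm dq^i\to0$. So for each $i$ there are points $x_S$ with $e^i(x_S)\to0$ and $f(x_S)\to\max f$. By (7),

$$\log\frac{q^i(x)\,\pi^i(x_S)}{q^i(x_S)\,\pi^i(x)}=\sum_s\log\sum_jr_s^i(j|x_S)\frac{\psi_s(x,j)}{\psi_s(x_S,j)}.$$

Replacing $r_s^i$ by $r_s^*$ turns the right side into $\sum_s[f_s(x)-f_s(x_S)]$. It changes term $s$ by at most

$$C_s\|r_s^i(\cdot|x_S)-r_s^*(\cdot|x_S)\|_1,\qquad C_s=\exp\big(2\operatorname{diam}(\mathcal X)\max_j|z_s^j|\big).$$

By the Pinsker and Cauchy–Schwarz inequalities, the total change is at most $(\sum_sC_s^2)^{1/2}(2Se^i(x_S))^{1/2}$. This is $o(S)$, because $\mathbb EC_s^2<\infty$. Hence, uniformly in $x$,

$$\log q^i(x)=\log q^i(x_S)+S[f(x)-\max f]+o(S).$$

Continuity of $f$ gives $\int_{\mathcal X}e^{S(f-\max f)}=e^{o(S)}$, so normalisation yields $\log q^i(x_S)=o(S)$. This proves (3).

Finally, a non-zero $\theta^i$ does not maximise $f$, and $1-\operatorname{HPD}(q^i,\theta^i)\le q^i(\theta^i)\operatorname{vol}(\mathcal X)$. ∎

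## Appendix B: Proof of inconsistency for general weights

### A. Reduction to point beliefs

Replacing every $\gamma_s$ by $\gamma$ changes $F_S$ by $o(S)$, uniformly. The function

$$\eta(r)=H(r)+\gamma\sum_j(1-r_j)\log(1-r_j)$$

is concave on the probability simplex for $\gamma=1$ [3, Theorem 20], and hence for all $\gamma\in[0,1]$. For $y\in\mathcal X^n$, define

$$\ell(y;Z)=\max_r\sum_i\Big[\eta(r_i)+\sum_jr_{ij}\log\psi(y^i,j)\Big],$$

where $r$ ranges over doubly stochastic matrices with rows $r_i$. Beliefs on small balls, as in Appendix A, show that almost surely

$$\liminf_{S\to\infty}\,(-\min F_S/S)\ge\mathbb E\,\ell(y;Z).\tag{9}$$

For an upper bound, let $\kappa(k|x)$ be an optimal transport kernel from $\sum_iq^i$ to the points $\theta^k$, giving mass one to each label $k$. The matrix

$$\bar r_{kj}=\sum_i\int\kappa(k|x)\,r_s^i(j|x)\,q^i(\mathrm dx)$$

is doubly stochastic. Convexity of $(1-t)\log(1-t)$, followed by concavity of $\eta$, gives

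$$\sum_iH(a_s^i|x^i)+G_s\le\sum_i\int\eta(r_s^i(\cdot|x))\,q^i(\mathrm dx)\le\sum_k\eta(\bar r_k).$$

Moving $x$ to $\theta^k$ changes the expected log factors by at most $C(1+\max_j|z_s^j|)\varepsilon_S$. Therefore

$$-\min F_S/S\le\mathbb E\,\ell(\theta;Z)+C'\varepsilon_S+o(1).$$

By (9), strong inconsistency follows if $J(\rho)=\mathbb E\,\ell(\rho\theta;Z)$ satisfies $J'(1)\ne0$.

### B. Analyticity in the noise level

Label the measurements by their origins. Put $v=\sigma^{-2}$ and $\zeta^j=vz^j\sim\mathcal N(v\theta^j,vI)$, with average $\bar\zeta$. Define

$$N=n-1,\quad\Gamma_{ik}=\langle\theta^i,\theta^k\rangle,\quad\Pi=I-\mathbf 1\mathbf 1^T/n,\quad U_{ij}=\langle\theta^i,\zeta^j-\bar\zeta\rangle.$$

The Gaussian matrix $U$ has zero row and column sums. Its mean is $v\Gamma$, and $\operatorname{Cov}(U_{ij},U_{kl})=v\Gamma_{ik}\Pi_{jl}$. With $\Psi(U)=\max_r\{\langle r,U\rangle+\sum_i\eta(r_i)\}$,

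$$J(\rho)=\mathbb E\,\Psi(\rho U)-\tfrac12\rho^2v\operatorname{tr}\Gamma.$$

Since $\Psi$ is convex, it has countably many kinks along each ray. Thus $T(U)=\frac{\mathrm d}{\mathrm d\rho}\Psi(\rho U)|_{\rho=1}$ exists for almost every $\zeta$. It satisfies $|T(U)|\le C\|U\|$, where $\|\cdot\|$ is the Frobenius norm. Consequently

$$J'(1)=B(v)\triangleq\mathbb E\,T(U)-v\operatorname{tr}\Gamma.$$

As a function of $\zeta$, $T$ does not depend on $v$. The density of $\zeta$ extends holomorphically to $\operatorname{Re}v>0$, with locally uniform Gaussian tails. So $B$ is analytic on $(0,\infty)$, and it suffices to show that $B(v)\neq0$ for small $v$.

### C. Expansion at large noise

Let $a_k$ be the $k$-th derivative of $t\log t-\gamma(1-t)\log(1-t)$ at $t=1/n$. Then $a_2=n(1-\gamma/N)$.

This vanishes only if $n=2$ and $\gamma=1$. In that case $T=2|U_{11}|$, and $B>0$ by Jensen's inequality.

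Otherwise $a_2>0$. The implicit function theorem and concavity show that the maximiser is analytic near $U=0$, with $r_{ij}=1/n+U_{ij}/a_2+O(\|U\|^2)$. Expanding gives

$$\Psi(U)=\Psi(0)+\frac{\|U\|^2}{2a_2}-\frac{a_3}{6a_2^3}\sum_{i,j}U_{ij}^3-\frac{a_4}{24a_2^4}\sum_{i,j}U_{ij}^4+\frac{a_3^2}{8a_2^5}\big\|\Pi[U_{ij}^2]\Pi\big\|^2+O(\|U\|^5).$$

Multiplying each term by its degree gives the expansion of $T$. Its remainder bound holds globally, because $T$ grows linearly. Since $\mathbb E\|U\|^2=vN\operatorname{tr}\Gamma+v^2\|\Gamma\|^2$,

$$B(v)=v\,(N/a_2-1)\operatorname{tr}\Gamma+O(v^{3/2}).$$

The leading coefficient has the sign of $\gamma-(1-1/n)$.

It remains to treat $\gamma=1-1/n$ with $N\ge2$. Here

$$a_2=N,\qquad a_3=-n^2-n/N,\qquad a_4=2n^3-2n^2/N^2.$$

Put $g=\sum_i\Gamma_{ii}^2>0$. The rows of $\Gamma$ sum to zero, so Gaussian moment formulae give, up to $O(v^{5/2})$,

$$\mathbb E\sum U_{ij}^3=0,\qquad\mathbb E\sum U_{ij}^4=\frac{3v^2N^2g}n,$$

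$$\mathbb E\big\|\Pi[U_{ij}^2]\Pi\big\|^2=2v^2\Big(\sum_{i,k}\Pi_{ik}\Gamma_{ik}^2\Big)\sum_{j,l}\Pi_{jl}^3=2v^2\Big(g-\frac{\|\Gamma\|^2}n\Big)\frac{N(N-1)}n.$$

Substitution yields

$$B(v)=\frac{v^2}{N^6}\Big\{n(N^3-N-1)\,g-(N^4+N^3-N^2-N-1)\|\Gamma\|^2\Big\}+O(v^{5/2}).$$

The zero row sums and Cauchy–Schwarz give $\|\Gamma\|^2\ge ng/N$. The expression in braces is therefore at most $-n(N^3-1)g/N<0$. This proves Theorem 2. ∎

## Appendix C: Proof that only the exact routine is consistent

Take cells $1,\dots,K$ and $\lambda\in(0,\infty)^K$. Every matrix $u\in\mathbb R^{n\times K}$ specifies states for the $n$ targets through

$$P^{\rm d}(x^i)\,p(k|x^i)=\frac{\lambda_ke^{u_{ik}}}{1+\sum_l\lambda_le^{u_{il}}}.$$

Then $\psi(x^i,j)/\psi(x^i,0)=\exp u_{i,z^j}$, whatever the value of $\lambda$. Write $u[Z]$ for the $n\times m$ matrix $[u_{i,z^j}]$, and put

$$\Psi^*(U)=\log\sum_a\exp\sum_{i:a^i>0}U_{i,a^i}.$$

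**Lemma 1.** *Fix $u$, and let $T(Z)$ be bounded and invariant under reordering of $Z$. If $\mathbb E_{u,\lambda}T=0$ for all $\lambda$, then $T$ vanishes identically.*

*Proof.* Both $T$ and $\Psi^*(u[Z])$ depend only on the cell counts $\mathbf c\in\mathbb N_0^K$. By (1), $\mathbb E_{u,\lambda}T$ is a positive multiple of

$$\sum_{\mathbf c}T(\mathbf c)\,e^{\Psi^*(u[\mathbf c])}\prod_k\frac{\lambda_k^{c_k}}{c_k!}.$$

This power series is entire, because $e^{\Psi^*}\le C(1+m)^n$. It vanishes on an open set, so all its coefficients are zero. ∎

*Proof of Theorem 3.* Choose $u\in\mathbb R^{n\times K}$, $i$ and $k\ge1$ with $Q^{i,k}(u)\ne Q^{*i,k}(u)$. The statistic

$$T(Z)=\sum_{j:z^j=k}\big(Q^{i,j}-Q^{*i,j}\big)(u[Z])$$

is bounded, invariant under reordering, and non-zero at $Z=(1,\dots,K)$. By Lemma 1, there is a $\lambda$ with $B\triangleq\mathbb E_{u,\lambda}T\neq0$.

Let $u$ specify the true states, and put $\tau=P^{\rm d}(\theta^i)p(k|\theta^i)$. Since $Q^*(u[Z])$ consists of posterior probabilities,

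$$\mathbb E\sum_{j:z^j=k}Q^{i,j}(u[Z])=\tau+B.$$

Give target $i$ a second candidate $x'$, obtained by adding $\epsilon$ to $u_{ik}$, where $\epsilon B>0$. Uniformly over scans and over $j\ge0$,

$$d_j\triangleq\log\frac{\psi_s(x',j)}{\psi_s(\theta^i,j)}=\epsilon\big(\mathbf 1\{j\ge1,\ z_s^j=k\}-\tau\big)+O(\epsilon^2).$$

For every $\nu_s^i$, we have $w_s^{i,j}=\psi_s(\theta^i,j)e^{O(\epsilon)}$, and so $\|U_s-u[Z_s]\|_\infty\le C|\epsilon|$. The contribution of scan $s$ to $\log[q^i(x')/q^i(\theta^i)]$ in (4) is therefore $\sum_jQ^{i,j}(U_s)d_j+O(\epsilon^2)$. This is at least

$$\epsilon\Big(\sum_{j:z_s^j=k}Q^{i,j}(u[Z_s])-\tau\Big)-|\epsilon|\,\omega_\epsilon(Z_s)-C'\epsilon^2,\tag{10}$$

where

$$\omega_\epsilon(Z)=\sup_{\|U-u[Z]\|_\infty\le C|\epsilon|}\ \sum_j|Q^{i,j}(U)-Q^{i,j}(u[Z])|\le2.$$

Continuity and dominated convergence give $\mathbb E\omega_\epsilon\to0$ as $\epsilon\to0$. The bounds (10) are independent and identically distributed, and do not involve the $\nu_s^i$. Their mean is $\epsilon B+o(|\epsilon|)$, which is positive for small $|\epsilon|$. The strong law of large numbers proves the first assertion.

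For the second assertion, $Q^{*i,j}(U_s)/w_s^{i,j}$ is proportional to $\sum_{a:a^i=j}\prod_{l\ne i}\psi_s(\theta^l,a^l)$. Each factor of (4) is thus proportional to the likelihood (1). ∎

## Appendix D: Proof that convexity excludes consistency

### A. The limiting problem

For state beliefs $q=(q^1,\dots,q^n)$, let $\ell(q;Z)$ be the maximum of the expression in braces in (5) over feasible arrays with these state beliefs. Put $L(q)=\mathbb E_\theta\,\ell(q;Z)$, and write $\delta_{\mathbf x}$ for point beliefs at $\mathbf x$.

By compactness, $\ell(\cdot;Z)$ is upper semicontinuous. Since $|\ell|\le C(1+m)$, so is $L$. There are countably many possible scans. If $\hat P_S$ is their empirical law and $P_\theta$ their true law, the strong law and Scheffé's lemma give, almost surely,

$$\sup_q\Big|\frac1S\sum_s\ell(q;Z_s)-L(q)\Big|\le C\sum_Z(1+m)\,|\hat P_S(Z)-P_\theta(Z)|\to0.$$

Also $R_S=o(S)$ uniformly. Hence every limit point of the beliefs maximises $L$. In particular, they are strongly inconsistent if $L(q)>L(\delta_\theta)$ for some $q$.

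If this strict inequality holds in any finite model, it holds in a regular one. Indeed, splitting cells into equal parts leaves the law of the factors unchanged. Once there are enough cells, an arbitrarily small perturbation of the $p(\cdot|x)$ makes the model regular. For fixed $q$, $L(q)$ is continuous under this perturbation, because $\ell$ is Lipschitz in the log factors and the law of $m$ is unchanged.

Thus, if the energy is never strongly inconsistent in a regular model, then

$$L(q)\le L(\delta_\theta)\quad\text{for all }q,\text{ all }\theta\text{ and all finite models}.\tag{11}$$

### B. Consistency forces the exact likelihood

**Lemma 2.** *Define $\Psi(U)=\max\{\sum_{i,j\ge1}q^{i,j}U_{ij}+h([q^{i,j}])\}$, where the maximum is over feasible association marginals. If (11) holds, then $\Psi-\Psi^*$ is constant on $\mathbb R^{n\times K}$ for each $K$. Consequently, $\ell(\delta_{\mathbf x};Z)-\log\mathcal L_{\mathbf x}(Z)$ depends only on $m$.*

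*Proof.* Use the parameterisation of Appendix C. For states $\mathbf x$ specified by $u'$,

$$\ell(\delta_{\mathbf x};Z)=c(u')+\Psi(u'[Z]),\qquad\log\mathcal L_{\mathbf x}(Z)=c(u')+\Psi^*(u'[Z]),$$

where $c(u')=\sum_i\log(1-P^{\rm d}(x^i))$ is smooth.

Let $u$ specify the truth. The expectation of the first expression is maximised at $u'=u$, by (11) applied to the model whose candidates are specified by $u$ and $u'$. The expectation of the second is also maximised there, by Gibbs' inequality.

The countably many functions $u'\mapsto\Psi(u'[Z])$ are convex, and are $n$-Lipschitz in the maximum norm. For almost every $u$, they are all differentiable at $u$. For such $u$, put

$$T(Z)=\nabla_{u'}(\Psi-\Psi^*)(u'[Z])\big|_{u'=u}.$$

This statistic is bounded, invariant under reordering, and independent of $\lambda$. Differentiating the two expectations and subtracting gives $\mathbb E_{u,\lambda}T=0$ for every $\lambda$.

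Lemma 1, evaluated at $Z=(1,\dots,K)$, gives $\nabla(\Psi-\Psi^*)(u)=0$. A Lipschitz function whose gradient vanishes almost everywhere is constant. ∎

### C. Proof of Theorem 4, part 1

Suppose that the energy is convex and satisfies (11). Take all scans equal and all $b_s$ equal in (5), divide by $S$, and let $S\to\infty$. This shows that $\mathcal H$ is concave, so $\ell(\cdot;Z)$ is concave too.

Let $\mu_Z$ be any coupling of $q^1,\dots,q^n$, possibly depending on $Z$. By concavity and Lemma 2,

$$L(q)-L(\delta_\theta)\ge\mathbb E_\theta\sum_{\mathbf x}\mu_Z(\mathbf x)\log\frac{\mathcal L_{\mathbf x}(Z)}{\mathcal L_\theta(Z)}.\tag{12}$$

We construct a model in which the right side is positive. There are ten cells, and the true measurement laws of all targets are uniform. Targets 1 and 2 each have ten false candidates $k=1,\dots,10$. Relative to the uniform law, candidate $k$ has density

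$$g_k(z)=\begin{cases}c/10,&z=k,\\ c,&z\ne k,\end{cases}\qquad c=\frac{100}{91}.$$

All candidates of these two targets have $P^{\rm d}=1-\epsilon$. Any further targets are known and have $P^{\rm d}=\epsilon$. The false alarm intensity is $\lambda\equiv\epsilon$.

Let $q^1$ and $q^2$ be uniform on the false candidates. If $Z=(z^1,z^2)$, pair candidate $k$ of target 1 with candidate $k'$ of target 2, where $k\mapsto k'$ exchanges $z^1$ and $z^2$ and fixes the other indices. For all other scans, take $k'=k$.

The likelihood ratio in (12) is a weighted average of products of at most two values of the $g_k$. Its logarithm is therefore bounded, uniformly in $Z$ and $\epsilon$. As $\epsilon\to0$, the law of the scan tends to that of two independent uniform cells. On such scans, the ratio tends to

$$\tfrac12\big[g_k(z^1)g_{k'}(z^2)+g_k(z^2)g_{k'}(z^1)\big].$$

If $z^1\ne z^2$, which has probability $9/10$, this equals $\frac{101}{200}c^2$ for two values of $k$ and $c^2$ for the other eight. If $z^1=z^2$, it equals $c^2/100$ for one value and $c^2$ for the other nine. The right side of (12) thus tends to

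$$2\log\frac{100}{91}+\frac{18}{100}\log\frac{101}{200}-\frac{\log100}{100}>0.188-0.123-0.047>0.$$

For small $\epsilon$, this contradicts (11). ∎

### D. Proof of Theorem 4, part 2

Consistency in all regular models implies (11). Lemma 2 and conjugate duality then show that $h-h^*$ is constant for each $m$, since both functions are closed and concave.

Conversely, let $h=h^*$; the constants do not affect the minimisers. Given a feasible array $b$, let $W(a)$ be the maximum entropy law with its association marginals. This law exists because doubly substochastic matrices are convex combinations of partial matchings. Extend it to $W(\mathbf x,a)=W(a)\prod_ib^i(x^i|a^i)$. Then $\mathcal H(b)=H(W)-\sum_iH(q^i)$, where $H(W)$ is the joint entropy. Jensen's inequality gives

$$\sum_i\mathbb E\log\psi(x^i,a^i)+\mathcal H(b)=\mathbb E_W\log\frac{\prod_iq^i(x^i)\psi(x^i,a^i)}{W(\mathbf x,a)}\le\log\sum_{\mathbf x}\mathcal L_{\mathbf x}(Z)\prod_iq^i(x^i).$$

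For point beliefs, equality is attained at the exact association marginals.

Let $P_q$ be the law of a scan when the states are drawn independently from the $q^i$. By (1),

$$L(q)\le L(\delta_\theta)-D(P_\theta\|P_q).$$

If $P_q=P_\theta$, the mean cell counts agree, and regularity gives $q=\delta_\theta$. So $\delta_\theta$ is the unique maximiser of $L$, and the beliefs converge to it almost surely. ∎

## Appendix E: Proof of consistency under the coupling constraint

Each target contributes to $\sum_j\phi(z_s^j)$ an independent vector of norm at most one. The false alarms contribute total variance $\Lambda$. Hence

$$\mathbb E_\theta\Big\|\hat M-\sum_iM(\theta^i)\Big\|^2\le\frac{n+\Lambda}S.\tag{13}$$

Average over the prior, and replace $\sum_iM(\theta^i)$ by its conditional expectation given the data. By Jensen's inequality, this does not increase the left side. Markov's inequality then gives part 1 of Theorem 5.

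Markov's inequality applied directly to (13) shows that $\delta_\theta$ satisfies (6) strictly with probability at least $1-\alpha$. In the Gaussian model, uniform beliefs on sufficiently small balls about the $\theta^i$ then satisfy it too. On this event, all feasible beliefs obey

$$\Big\|\sum_i\int M\,\mathrm dq^i-\sum_iM(\theta^i)\Big\|\le2\sqrt{\frac{n+\Lambda}{\alpha S}}.$$

The map $\mu\mapsto\int M\,\mathrm d\mu$ is continuous on the compact set of measures of mass $n$. It is injective, by regularity or by uniqueness of characteristic functions. Its inverse is therefore continuous, which proves part 2.

For part 3, we use the Pythagorean inequality [19]: if $q$ minimises $D(\cdot\|\pi)$ over a convex set containing $p$, then $D(p\|\pi)\ge D(p\|q)+D(q\|\pi)$. Apply it on the disjoint union of the candidate sets, to the distributions $\frac1n\sum_i\delta_{\theta^i}$, $\frac1n\sum_iq^i$ and $\frac1n\sum_i\pi^i$. Whenever $\delta_\theta$ is feasible, this gives the stated inequality. ∎
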